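# Truncation is asymptotically optimal for partial recovery in non-identical adaptive group testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study noiseless adaptive group testing when items are defective independently, with known non-identical probabilities, and only some of the defectives have to be found. We prove that permission to miss defectives is asymptotically worth no more than permission to leave items untested. For any allowance of false positives, it is optimal to discard the least likely items in advance and to miss nothing among the rest. This is an exact identity for the cost per copy over many copies of any population. For a single population with probabilities bounded away from 1, it holds up to $o(m)$ tests, where $m$ is the number of items kept.

We also prove that $o(1)$ false positives per defective found lower the cost per copy by only $o(1)$ tests per defective found, uniformly over all probabilities bounded away from 1. Hence, at every constant prevalence, finding a fraction $\rho$ of the defectives with a vanishing rate of false positives costs asymptotically $\rho$ times as much as exact recovery. For $0<\rho<1$ this is strictly more than Shannon's rate–distortion bound.

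## 1 Introduction and notation

### 1.1 The partial recovery problem

A population has $N$ items. Item $i$ is defective with probability $p_i$, independently of the others, where
$$1>p_1\ge p_2\ge\dots\ge p_N>0 .$$
Write $K$ for the defective set, $\mathbf p=(p_1,\dots,p_N)$, $\mathbf p_{[m]}=(p_1,\dots,p_m)$, $\mu_m=p_1+\dots+p_m$ and $\mu=\mu_N$. Logarithms are to base 2, and $h$ is the binary entropy function.

A test on a set of items is positive exactly when the set meets $K$. An algorithm chooses tests adaptively, using an independent random seed $\omega$, and then declares a set $\hat K$. Its *history* consists of the seed and the outcomes. We may assume that no test is repeated and that the seed takes finitely many values. A *superset algorithm* is one for which $\hat K\supseteq K$ always.

**Definition 1.1.** For $0\le\ell\le\mu$ and $\phi\ge0$, let $M(\mathbf p;\ell,\phi)$ be the least expected number of tests among algorithms with
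$$\mathbb E|\hat K\cap K|\ge \ell,\qquad \mathbb E|\hat K\setminus K|\le\phi .$$
Let $\mathbf p^{\times n}$ be the population made of $n$ independent copies of $\mathbf p$. The *cost per copy* is
$$R(\mathbf p;\ell,\phi)=\lim_{n\to\infty}\frac1n M(\mathbf p^{\times n};n\ell,n\phi).$$
When $\ell=\mu$, so that only superset algorithms qualify, we write $M_0(\mathbf p;\phi)$ and $R_0(\mathbf p;\phi)$.

By subadditivity the limit exists and equals the infimum over $n$. In particular $M\ge R$, so lower bounds on $R$ apply to every finite population. The cost of exact recovery is $M_0(\mathbf p;0)$.

When tests are scarce, one can examine part of the population thoroughly. One can also spread the tests widely, follow the promising leads and abandon the others. We show that the second approach has no asymptotic advantage.

### 1.2 Main results

**Theorem 1.2 (Truncation).** *Let $1\le m\le N$ and $\phi\ge0$.*

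1. *For every $\mathbf p$,*
$$R(\mathbf p;\mu_m,\phi)=R_0(\mathbf p_{[m]};\phi). \tag{1}$$
2. *For each $c<1$ there is a sequence $\epsilon_m\to0$, depending only on $c$, such that whenever $p_1\le c$,*
$$M_0(\mathbf p_{[m]};\phi)-m\epsilon_m\le M(\mathbf p;\mu_m,\phi)\le M_0(\mathbf p_{[m]};\phi). \tag{2}$$

Theorem 4.4 extends (1) to every target $\ell$, by keeping a fraction of the copies of the last item. The whole trade-off between tests, false negatives and false positives is therefore determined by algorithms with no false negatives.

The second theorem limits the value of false positives.

**Theorem 1.3 (False positives).** *For every $\mathbf p$, all $0\le\phi\le\ell\le\mu$ and all $0<\gamma\le1/3$,*
$$R(\mathbf p;\ell,\phi)\ge R(\mathbf p;\ell,0)-\Big(\frac1\gamma+\frac1{1-p_1}\Big)\phi-800\,\gamma\log(1/\gamma)\,\ell . \tag{3}$$

Take $p_1\le1/2$, $\phi=\delta\ell$ and $\gamma=\sqrt\delta$ with $\delta\le1/9$. The saving is then $O(\sqrt\delta\log(1/\delta))$ tests per defective found. The constant is absolute, however small or widely spread the probabilities are.

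For identical probabilities, let $r(p)=R_0((p);0)$ be the optimal asymptotic number of tests per item for exact recovery.

**Corollary 1.4.** *Suppose that $p_i\equiv p\in(0,1)$.*

1. *For every $N$, an algorithm with no false positives uses at least $(r(p)/p)\,\mathbb E|\hat K|$ tests on average. No larger constant is valid for all $N$.*
2. *Fix $p$ and $\rho\in(0,1]$, and let $N\to\infty$. Suppose that, with probability tending to 1, we must declare at least $(\rho-o(1))Np$ defectives and only $o(N)$ non-defectives. The least number of tests, expected or worst-case, is $(\rho\, r(p)+o(1))N$.*

Finally, let $R_{\rm Ham}(\mathbf p;D)$ be the cost per copy when the only constraint is that at most $D$ items per copy are misclassified on average.

**Corollary 1.5.** *Let $p_1\le1/32$, $\Lambda=\log(1/(4p_1))$ and $0\le D\le\mu$. Then*
$$0\le R(\mathbf p;\mu-D,0)-R_{\rm Ham}(\mathbf p;D)\le 800\,\mu\,\frac{\log\Lambda}{\Lambda}.$$

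So under Hamming distortion, truncation followed by exact recovery is optimal to within $o(\mu)$ tests per copy as $p_1\to0$.

## 2 Existing results

### 2.1 Exact and partial recovery

Our starting point is the set of notes [1] and the related paper of Kealy, Johnson and Piechocki [2]. The notes use a stochastic order to study the search for one defective, and then try to add up such searches. The algorithms of [2] and of Li et al. [3] discard unlikely items, with a cutoff so low that usually no defective is lost. Theorem 1.2 shows that discarding remains the right step when any given share of the defectives may be lost.

For exact recovery with identical probabilities, Aldridge [4] proved that $h(p)\le r(p)\le h(p)/0.95$ for $p\le 1/2$. Ungar [5] proved that $r(p)=1$ for $p\ge(3-\sqrt5)/2$. The entropy is therefore not always the true cost, and our theorems compare directly with the true cost.

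Garey and Hwang [6] treated the search for a single defective. For $k=o(N)$ defectives, finding a fraction $\rho$ costs $\rho k\log(N/k)$ tests to first order, and ignoring items attains this; see Scarlett and Cevher [7] and Truong, Aldridge and Scarlett [8]. McMorrow and Scarlett [9] obtained first-order non-adaptive rates under one-sided errors.

These first-order results do not resolve a constant number of tests per defective, so they do not settle the case of constant prevalence. For that case, Koliander and Pichler [10] applied Shannon's rate–distortion bound. Aldridge [11] raised the choice between thorough and widely spread testing, and proposed tests per defective found as the figure of merit. Corollary 1.4 identifies its optimum for noiseless adaptive testing as $r(p)/p$.

Two comparisons show that Theorem 1.2 depends on the model.

- It fails for non-adaptive testing. Exact recovery at constant prevalence then needs $N$ tests [12], or $1/p$ per defective, whereas the blocks used in [11] find some defectives at $O(\log(1/p))$ tests each.
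- It fails if we seek non-defectives. For small $p$, one test clears about $1/(ep)$ items on average, whereas exact recovery clears at most $1/h(p)$ per test.

### 2.2 Summary of the argument

An item that has been in no negative test is at least as likely to be defective as it was at the start. This is a case of Harris's inequality [13], and appears as *posterior domination* in Lock et al. [14]. Nested procedures, going back to Sobel and Groll [15], return an item to the untested pool when its posterior equals its prior. Comparisons between different prevalences go back to Yao and Hwang [16] and Yao [17].

We show that the leftovers of *any* algorithm can be returned to the pool. Regrouping them across independent runs removes their dependence, and diluting them restores their prior. Both steps preserve the expected number of defectives. Repeating the construction turns a partial algorithm into a superset algorithm (Sections 3 and 4).

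Section 5 removes false positives by a compression argument. It also uses the switching argument for disguised items from [12].

## 3 Stochastic Dominance

Fix $\mathbf p$, and regard its entries as the probabilities of $N$ *classes*. A *mass vector* is any $x\in[0,\infty)^N$, and $|x|=\sum_i x_i$. We use the order from [1].

**Definition 3.1 (Stochastic order).** A mass vector $x'$ *dominates* $x$ if $|x'|=|x|$ and $\sum_{i\le l}x'_i\ge\sum_{i\le l}x_i$ for every $l$.

Let $\mathcal P(x)$ be the population with $\lceil x_i/p_i\rceil$ items of class $i$. Up to rounding, $x_i$ is the expected number of defectives in that class. Let $F(x,\phi)$ be the least expected number of tests of a superset algorithm for $\mathcal P(x)$ with at most $\phi$ expected false positives.

We often add *simulated* items, whose states we draw ourselves. A test containing a simulated defective is answered as positive. Any other test is performed on its real members.

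**Lemma 3.2.** *The limit $C(x,\phi)=\lim_{s\to\infty}F(sx,s\phi)/s$ exists. It is nondecreasing in $x$, nonincreasing in $\phi$, and jointly subadditive and positively homogeneous. Moreover,*
$$C(x,\phi)\le\sum_i\frac{x_i}{p_i},\qquad C(x,0)\ge\sum_i x_i\frac{h(p_i)}{p_i}. \tag{4}$$
*If several classes have the same probability, only their total mass affects $C$.*

*Proof.* Adding an item cannot decrease the optimal cost, since the item can be simulated. It increases the cost by at most 1, since the item can be tested alone. Together with separate treatment of two populations, this gives
$$F(x+x',\phi+\phi')\le F(x,\phi)+F(x',\phi').$$
So $s\mapsto F(sx,s\phi)$ is subadditive and bounded on bounded intervals, and Fekete's lemma gives the limit. Homogeneity is immediate, and monotonicity and subadditivity pass to the limit.

The bounds (4) come from individual testing and from the source coding theorem. Merging equal classes changes $\mathcal P(sx)$ by a number of items bounded independently of $s$. □

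The next procedure lets an algorithm designed for low probabilities handle items of higher probability.

> **Algorithm 1: Diluting a list of items**
>
> **Data:** A list of independent items. Item $j$ has defective probability $\pi_j$ and is assigned to a class $i$ with $p_i\le\pi_j$. A mass vector $x$ and an allowance $\phi$.
>
> **Result:** A set containing every defective in the list.
>
> 1. For each class $i$, fill $\lceil x_i/p_i\rceil$ slots in turn. Let $j$ be the first unplaced item assigned to the class. Put it in the slot with probability $p_i/\pi_j$, and otherwise put in a simulated non-defective. If no item remains, put in a simulated item that is defective with probability $p_i$.
> 2. Run an algorithm attaining $F(x,\phi)$ on the slots, without telling it how they were filled. Declare the real items in the slots that it declares.
> 3. Test each unplaced item alone, and declare it if it is positive.

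**Lemma 3.3.** *Let $w_i$ be the sum of the $\pi_j$ assigned to class $i$. Algorithm 1 misses no defective and has at most $\phi$ expected false positives. Its expected number of tests is at most*
$$F(x,\phi)+\sum_i\frac{(w_i-x_i)^++\sqrt{w_i}}{p_i}. \tag{5}$$

*Proof.* Condition on all earlier placements and on the states of all earlier slots. The first unplaced item $j$ is still defective with probability $\pi_j$. So the next slot is defective with probability $(p_i/\pi_j)\pi_j=p_i$. The same holds if no item remains.

The slots therefore have exactly the law of $\mathcal P(x)$, and Step 2 costs at most $F(x,\phi)$. It declares every defective slot, and each real false positive is a false positive among the slots.

Let $G_i$ be the number of slots that would be needed to place every item assigned to class $i$. It is a sum of independent geometric variables with means $\pi_j/p_i$. Hence $\mathbb EG_i=w_i/p_i$ and $\operatorname{Var}G_i\le w_i/p_i^2$. At most $(G_i-x_i/p_i)^+$ items are left unplaced, and taking expectations gives (5). □

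**Lemma 3.4.** *If $x'$ dominates $x$, then $C(x',\phi)\le C(x,\phi)$.*

*Proof.* Cut $[0,|x|]$ into consecutive intervals of lengths $x'_1,x'_2,\dots$, and again into intervals of lengths $x_1,x_2,\dots$. Let $z_{ji}$ be the length of the overlap between the $j$th interval of the first partition and the $i$th of the second. By dominance, $z_{ji}>0$ only if $j\le i$, and then $p_j\ge p_i$.

In $\mathcal P(sx')$, assign $\lfloor sz_{ji}/p_j\rfloor$ items of class $j$ to class $i$. Test the remaining $O(1)$ items alone. Then $w_i\le sx_i$, so Lemma 3.3 gives
$$F(sx',s\phi)\le F(sx,s\phi)+O(\sqrt s).$$
Divide by $s$ and let $s\to\infty$. □

## 4 Recycling Unfinished Searches

Let $A$ be any algorithm for $\mathbf p$, with $\tau$ expected tests and at most $\phi$ expected false positives. Define the mass vector $a$ by
$$a_i=\mathbb P(i\in\hat K\cap K)\le p_i .$$
An item is *cleared* if it has been in a negative test. Write $\pi_i$ for the probability that item $i$ is defective, given the history.

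**Lemma 4.1** (see [13, 14])**.** *A cleared item has $\pi_i=0$. Every other item has $\pi_i\ge p_i$.*

*Proof.* The first claim is immediate. Suppose that $i$ is not cleared, and take a defective set that is consistent with the history and does not contain $i$. Adding $i$ preserves every outcome and multiplies the prior probability by $p_i/(1-p_i)$. This map is injective, so the posterior odds of $i$ are at least its prior odds. □

### 4.1 Counting the tests in one round

> **Algorithm 2: One round of recycling**
>
> **Data:** The algorithm $A$, a mass vector $x$, an allowance $\psi$, and the population $\mathcal P(n(x+\mathbf p))$, where $n=sN$ for an integer $s$.
>
> **Result:** A set containing every defective.
>
> 1. Form $n$ blocks, each with one item of every class. Divide the blocks into $N$ groups of $s$.
> 2. Run $A$ on each block with an independent seed, and accept its declarations.
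> 3. Open $N$ lists, indexed modulo $N$. If the class-$i$ item of a block in group $g$ is neither cleared nor declared, put it in list $g+i$.
> 4. Share the items outside the blocks among the lists, as evenly as possible within each class.
> 5. Apply Algorithm 1 to each list, with mass vector $s(x+\mathbf p-a)$ and allowance $s\psi$. Items keep their classes, and their probabilities are the posteriors at the end of Step 2.

**Lemma 4.2.** *For every mass vector $x$ and every $\psi\ge0$,*
$$C(x+\mathbf p,\ \psi+\phi)\le\tau+C(x+\mathbf p-a,\ \psi). \tag{6}$$

*Proof.* Condition on the histories in Step 2. The blocks remain independent, and each list has at most one item from each block. So the items within a list are independent. By Lemma 4.1, each has probability at least that of its class, and Lemma 3.3 applies.

Different lists may be dependent. This does no harm, because no list uses the outcomes of another and we only add expectations.

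Fix a list and a class $i$. The items from Step 4 contribute $sx_i+O(1)$ to $w_i$. The blocks contribute a sum of $s$ independent copies of $\pi_i\mathbf 1\{i\notin\hat K\}$. This variable lies in $[0,1]$ and has mean
$$\mathbb P(i\in K\setminus\hat K)=p_i-a_i .$$
Hence $\mathbb E\,|w_i-s(x_i+p_i-a_i)|=O(\sqrt s)$, and $w_i=O(s)$ always. By (5), the expected total number of tests is at most
$$n\tau+N\,F\big(s(x+\mathbf p-a),s\psi\big)+O(\sqrt s).$$

Every defective is either declared in Step 2 or enters a list, so none is missed. The expected number of false positives is at most $n\phi+Ns\psi=n(\phi+\psi)$. Divide by $n$ and let $s\to\infty$. □

### 4.2 Counting over many rounds

**Proposition 4.3.** *Every algorithm satisfies $\tau\ge C(a,\phi)$.*

*Proof.* Apply (6) with $x=ja$ and $\psi=j\phi$:
$$C\big(\mathbf p+ja,(j+1)\phi\big)\le\tau+C\big(\mathbf p+(j-1)a,\,j\phi\big).$$
Sum over $j=0,\dots,k-1$ and use (4):
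$$C\big(\mathbf p+(k-1)a,\,k\phi\big)\le k\tau+C(\mathbf p-a,0)\le k\tau+N .$$
Since $\mathbf p\ge a$, the left side is at least $C(ka,k\phi)=kC(a,\phi)$. Divide by $k$ and let $k\to\infty$. □

For $0\le\ell\le\mu$, let $x^{[\ell]}$ be the mass vector that fills the most likely classes first:
$$x^{[\ell]}_i=\min\{p_i,\ (\ell-\mu_{i-1})^+\},\qquad \mu_0=0 .$$

**Theorem 4.4.** *For every $\mathbf p$, all $0\le\ell\le\mu$ and all $\phi\ge0$,*
$$R(\mathbf p;\ell,\phi)=C(x^{[\ell]},\phi).$$

*Proof.* The case $\ell=0$ is trivial. Otherwise, suppose that an algorithm has $|a|\ge\ell$, and put $a'=\ell a/|a|$. Then $a'\le a\le\mathbf p$, so $x^{[\ell]}$ dominates $a'$. Proposition 4.3 and Lemmas 3.2 and 3.4 give
$$\tau\ge C(a,\phi)\ge C(a',\phi)\ge C(x^{[\ell]},\phi).$$
Apply this to $\mathbf p^{\times n}$ and merge equal classes. We obtain
$$M(\mathbf p^{\times n};n\ell,n\phi)\ge nC(x^{[\ell]},\phi).$$

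Conversely, $\mathcal P(nx^{[\ell]})$ is a subpopulation of $\mathbf p^{\times n}$ with at least $n\ell$ expected defectives. Running a superset algorithm on it shows that
$$M(\mathbf p^{\times n};n\ell,n\phi)\le F(nx^{[\ell]},n\phi).$$
Divide by $n$ and take limits. □

Taking $\ell=\mu_m$ proves part 1 of Theorem 1.2.

## 5 Removing False Positives

By Theorem 4.4, it suffices to remove false positives from superset algorithms. Testing every declared item alone would cost a full test per defective. We show that most of these tests are unnecessary.

**Proposition 5.1.** *Consider a population with total probability $\mu$, largest probability $p_1$ and entropy $H(K)$. Let $A$ be a superset algorithm with at most $\phi\le\mu$ expected false positives and $\tau\le H(K)+3\mu$ expected tests. For $0<\gamma\le1/3$, the set $K$ can be identified after $A$ with at most*
$$\Big(\frac1\gamma+\frac1{1-p_1}\Big)\phi+800\,\gamma\log(1/\gamma)\,\mu \tag{7}$$
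*further tests on average.*

Sort the items into bins. Bin 1 holds those with $\log(1/p_i)<4$. For $j\ge2$, bin $j$ holds those with $2^j\le\log(1/p_i)<2^{j+1}$. Let $H_j$ be the total entropy of bins $1,\dots,j$. An item in bin $j$ has $h(p_i)\le p_i\log(e/p_i)\le3\cdot2^jp_i$, so
$$\sum_{j\ge1}2^{-j}H_j\le6\mu . \tag{8}$$

> **Algorithm 3: Completing a superset algorithm**
>
> **Data:** The history of $A$ and a parameter $\gamma$. Posteriors $\pi_i$ are updated after each test.
>
> **Result:** The defective set.
>
> **for** $j$ from the last nonempty bin down to 1 **do**
>
> 1. While some item, in any bin, has $0<\pi_i\le1-\gamma$, test the first such item alone.
> 2. Let $B_j$ be the set of items in bin $j$ with $0<\pi_i<1$. Test each of them alone.
>
> **end**

Let $\phi_0$ be the expected total number of negative tests in Step 1, and let $\phi_j=\mathbb E|B_j\setminus K|$. Any item tested by Algorithm 3 has positive posterior, so it lies in the set declared by $A$. No item is tested twice. Therefore
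$$\phi_0+\sum_{j\ge1}\phi_j\le\phi . \tag{9}$$
Each test in Step 1 is negative with conditional probability at least $\gamma$. So Step 1 costs at most $\phi_0/\gamma$ in total. It remains to bound $\mathbb E|B_j|$.

### 5.1 Counting the positive tests

Write $Y_A$ for the history of $A$ and $y_t\in\{0,1\}$ for its $t$th outcome. Let $\mathcal T_j$ be the set of positive tests of $A$ whose defectives all lie in bins $1,\dots,j$.

**Lemma 5.2.** $\mathbb E|\mathcal T_j|\le30\mu+3H_j$.

*Proof.* Call a test *heavy* if its probability of being positive, given the preceding history, exceeds $3/4$. Call it *light* otherwise. Let $u$ be the expected number of heavy tests.

Since $h(3/4)<5/6$, the chain rule gives $H(Y_A\mid\omega)\le\tau-u/6$. Since $K\subseteq\hat K$, we have $H(K\mid Y_A)\le\mathbb E|\hat K|\le2\mu$. Thus
$$H(K)\le\tau-u/6+2\mu ,$$
and the assumption on $\tau$ gives $u\le30\mu$.

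Let $d_i$ be the number of light tests containing item $i$, and let $W_i$ be the product of $(4/3)y_t$ over those tests. Each factor has conditional mean at most 1, so $\mathbb EW_i\le1$. If $i\in K$, then $W_i=(4/3)^{d_i}$. By Jensen's inequality,
$$\mathbb E[d_i\mid i\in K]\le\frac{\log(1/p_i)}{\log(4/3)}\le3\log(1/p_i).$$

Every light test in $\mathcal T_j$ contains a defective from bins $1,\dots,j$. The expected number of such tests is therefore at most $3\sum p_i\log(1/p_i)\le3H_j$, where the sum is over those bins. □

### 5.2 Counting the uncertain items

**Lemma 5.3.** *For each bin $j$,*
$$\mathbb E|B_j|\le14\gamma\log(1/\gamma)\,2^{-j}(30\mu+4H_j)+\Big(\frac1\gamma+\frac1{1-p_1}\Big)\phi_j . \tag{10}$$

*Proof.* Let $Y$ be the whole history at the moment when $B_j$ is defined. It determines the set $K^{>j}$ of defectives in bins above $j$, and so it determines $\mathcal T_j$. At this moment, every item with $0<\pi_i<1$ has $\pi_i>1-\gamma$.

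Call a test *private* for $i$ if $i$ is its only defective. Any test that is private for an item of $B_j$ belongs to $\mathcal T_j$. We claim that, for each $t\in\mathcal T_j$,
$$\mathbb P(t\text{ is private for some item of }B_j\mid Y)\le2\gamma . \tag{11}$$
If the test contains an item with $\pi_i=1$, the probability is zero. Otherwise, being positive, the test contains at least two items with $0<\pi_i<1$. Fix two of them. The test can be private only if one of these two is non-defective, which proves (11).

*Case $j=1$.* Let $i\in B_1$. Among defective sets consistent with $Y$, adding $i$ is a bijection from those without $i$ to those in which $i$ is defective and has no private test. It multiplies probabilities by $p_i/(1-p_i)$. Hence
$$1=\mathbb P(i\text{ has a private test}\mid Y)+\frac{\mathbb P(i\notin K\mid Y)}{1-p_i}.$$
Summing over $B_1$ and using (11) gives
$$\mathbb E|B_1|\le2\gamma\,\mathbb E|\mathcal T_1|+\frac{\phi_1}{1-p_1}.$$
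With Lemma 5.2, this implies (10).

*Case $j\ge2$.* We delete a few defectives of $B_j$, and show that they are cheap to describe afterwards. Form $Z$ by selecting each item of $B_j\cap K$ independently with probability $\gamma$. Put $K_0=K\setminus Z$. Since the seed is independent of $K$,
$$H(K)\le H(K_0)+H(Y\mid K_0,\omega)+H(K\mid Y,K_0). \tag{12}$$

To bound the first term, code $K_0$ using the prior law of $K$. Gibbs' inequality gives
$$H(K_0)\le H(K)-\mathbb E\sum_{i\in Z}\log\frac{1-p_i}{p_i}.$$
For the last term, $Z$ is a subset of the known set $B_j\setminus K_0$, so
$$H(K\mid Y,K_0)\le\mathbb E|B_j\setminus K_0|=\mathbb E|Z|+\phi_j .$$
Items in bin $j\ge2$ satisfy $\log((1-p_i)/p_i)-1\ge2^{j-1}$. Thus (12) yields
$$2^{j-1}\gamma\,\mathbb E|B_j\cap K|\le H(Y\mid K_0,\omega)+\phi_j . \tag{13}$$

To bound the remaining entropy, predict each outcome as if $K_0$ were the defective set. The tests made so far by Algorithm 3 involve no item of $B_j$, so they are predicted correctly. We therefore need to describe only the outcomes of $A$.

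A test of $A$ is mispredicted only if it lies in $\mathcal T_j$ and all its defectives lie in $Z$. By (11), given $Y$, each $t\in\mathcal T_j$ is mispredicted with probability at most
$$2\gamma\cdot\gamma+\gamma^2=3\gamma^2=:\beta\le1/3 .$$
The two terms cover tests with one defective and tests with several.

Call a test of $A$ *relevant* if it avoids $K^{>j}$. For a relevant test put
$$\theta_t=\mathbb P(y_t=1\mid\omega,y_1,\dots,y_{t-1},K^{>j}).$$
Both relevance and $\theta_t$ can be computed from $K_0$, the seed and the earlier outcomes. Both are also determined by $Y$. The positive relevant tests are exactly those in $\mathcal T_j$. Hence
$$\mathbb E\sum_{t\text{ relevant}}\theta_t=\mathbb E|\mathcal T_j|,\qquad
\mathbb E\sum_{t\in\mathcal T_j}\log\frac1{\theta_t}\le H(Y_A\mid\omega,K^{>j})\le H_j . \tag{14}$$

Now code the outcomes in order. Give a misprediction probability $\beta\theta_t$ at a relevant test, and probability zero elsewhere. We use Gibbs' inequality, the bound $-\log(1-z)\le2z$ for $0\le z\le1/2$, then (14), and finally Lemma 5.2:
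$$\begin{aligned}
H(Y\mid K_0,\omega)&\le\beta\,\mathbb E\sum_{t\in\mathcal T_j}\log\frac1{\beta\theta_t}+2\beta\,\mathbb E\sum_{t\text{ relevant}}\theta_t\\
&\le\beta\log(4/\beta)\,\mathbb E|\mathcal T_j|+\beta H_j\\
&\le7\gamma^2\log(1/\gamma)\,(30\mu+4H_j).
\end{aligned}$$
Substitute this into (13). Since $\mathbb E|B_j|=\mathbb E|B_j\cap K|+\phi_j$, we obtain (10). □

### 5.3 Adding over the bins

*Proof of Proposition 5.1.* Sum (10) over the bins and add the cost $\phi_0/\gamma$ of Step 1. By (8) and (9) the total is at most (7), because $14(30+24)<800$. □

*Proof of Theorem 1.3.* We first check the assumption on $\tau$, using binary splitting as in [2].

Divide $n$ items of probability $p$ into groups of size at most $g$, where $g$ is the power of two with $1/2<gp\le1$. Test each group. While it is positive, locate and remove one defective with at most $\log g$ tests, and test the group again. The expected cost is at most
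$$\lceil n/g\rceil+np(1+\log g)\le np\log(1/p)+2np+1 ,$$
since $1/z+\log z\le1$ on $[1/2,1]$.

Let $\ell>0$ and $x=x^{[\ell]}$. The population $\mathcal P(sx)$ has total probability $\mu'$ with $s\ell\le\mu'\le s\ell+N$. Applying binary splitting to each class shows that $F(sx,s\phi)$ is at most the entropy of this population plus $2\mu'+N$.

For large $s$, Proposition 5.1 therefore applies to an algorithm attaining $F(sx,s\phi)$. It bounds $F(sx,0)-F(sx,s\phi)$. Dividing by $s$ and taking limits gives
$$C(x,0)\le C(x,\phi)+\Big(\frac1\gamma+\frac1{1-p_1}\Big)\phi+800\,\gamma\log(1/\gamma)\,|x| . \tag{15}$$
By Theorem 4.4 this is (3). □

The same argument proves (15) for every mass vector $x$ and every $\phi\le|x|$.

## 6 Finite Populations and Consequences

### 6.1 Passing to a single population

*Proof of Theorem 1.2, part 2.* The upper bound holds because we may ignore the items after the $m$th. For the lower bound, we know that $M\ge R$ and that (1) holds. So it suffices to show that
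$$M_0(\mathbf q;\phi)\le R_0(\mathbf q;\phi)+o(m), \tag{16}$$
uniformly over $\phi\ge0$ and over populations $\mathbf q$ of at most $m$ items with probabilities at most $c$.

First suppose that the probabilities come from a fixed finite list of classes. Write the population as $\mathcal P(mx)$, where each $mx_i/p_i$ is an integer and $\sum_ix_i/p_i\le1$. Write $\phi=m\psi$. We may assume $\psi\le1$, since otherwise no tests are needed. We must show that
$$f_m(x,\psi):=F(mx,m\psi)/m\longrightarrow C(x,\psi)$$
uniformly on this compact set of pairs $(x,\psi)$.

For fixed $x$, the function $C(x,\cdot)$ is convex, and hence continuous on $(0,\infty)$. It is continuous at 0 by (15). The functions $f_m(x,\cdot)$ are monotone, so their convergence is uniform on $[0,1]$. Also, since one item changes the cost by at most one test,
$$|f_m(x,\psi)-f_m(x',\psi)|\le\sum_i\Big(\frac{|x_i-x_i'|}{p_i}+\frac1m\Big).$$
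A finite net in $x$ now gives joint uniformity.

For general $\mathbf q$, fix an integer $J\ge2$ and put $\eta=1/J$. Test the items with $q_i<\eta^2$ in groups of $J$, and test each member of a positive group alone. This classifies them with at most $2\eta m+1$ expected tests. Deleting them does not increase $R_0$.

Round each remaining $q_i$ down to a multiple $q_i'$ of $\eta^3$. The two populations can imitate each other:

- An item of probability $q_i$ imitates one of probability $q_i'$ if we replace it by a simulated non-defective with probability $1-q_i'/q_i\le\eta$.
- An item of probability $q_i'$ imitates one of probability $q_i$ if we replace it by a simulated defective with probability $(q_i-q_i')/(1-q_i')\le\eta/(1-c)$.

Replaced items are tested alone, so they create no errors. Rounding therefore changes each of $M_0$ and $R_0$ by at most $\eta m/(1-c)$.

The rounded probabilities lie in a finite list depending only on $\eta$ and $c$. So (16) holds with an extra term $O(\eta m/(1-c))$. Let $m\to\infty$ and then $\eta\to0$. □

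### 6.2 Identical probabilities and Hamming distortion

*Proof of Corollary 1.4.* For identical probabilities, Theorem 4.4 and Lemma 3.2 give
$$R(\mathbf p;\ell,0)=\ell\,r(p)/p .$$
Since $M\ge R$, the bound in part 1 follows. Exact recovery shows that its constant is best possible.

In part 2, the expected number of declared defectives is at least $(\rho-o(1))Np$, and the expected number of false positives is $o(N)$. Theorem 1.3, with $\gamma\to0$ slowly, gives the lower bound.

For the upper bound, keep $\lfloor\rho N\rfloor$ items, divide them into blocks of a large fixed size, and recover each block optimally. The law of large numbers controls both the number of tests and the number of defectives found. We may thus stop at a fixed budget with vanishing probability of failure. Finally let the block size grow slowly. □

*Proof of Corollary 1.5.* The first inequality holds because finding $\mu-D$ defectives, with no false positives, leaves $D$ errors.

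For the second, put $f(\ell)=R(\mathbf p;\ell,0)$ and $\ell_0=\mu-D$. Random choice between algorithms shows that $f$ is convex. Also $f(0)=0$, and $f(\ell)\ge(\Lambda+2)\ell$ by (4). Hence, for $\ell\ge\ell_0$,
$$f(\ell)-f(\ell_0)\ge(\Lambda+2)(\ell-\ell_0).$$

Consider an algorithm that finds $\ell$ defectives and has $\phi$ false positives per copy on average. If its distortion is at most $D$, then $\phi\le\ell-\ell_0$. Apply (3) with $\gamma=1/\Lambda$. The coefficient of $\phi$ is at most $\Lambda+2$, so the cost per copy is at least
$$f(\ell)-(\Lambda+2)\phi-800\mu\frac{\log\Lambda}{\Lambda}\ \ge\ f(\ell_0)-800\mu\frac{\log\Lambda}{\Lambda}. \qquad\square$$

**Example 6.1.** Suppose that we must find a fraction $\rho\in(0,1)$ of the defectives at prevalence $p$, with no false positives. Shannon's rate–distortion bound is
$$h(p)-(1-\rho p)\,h\!\left(\frac{(1-\rho)p}{1-\rho p}\right)$$
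tests per item. Since $h(z)/z$ is strictly decreasing, this is strictly less than $\rho h(p)$, and so less than the true cost $\rho r(p)$.

For $p=0.05$ and $\rho=1/2$, Shannon's bound is about $0.119$. The algorithm of [4] with groups of 16 gives
$$r(p)\le p\Big(4+\frac1{1-(1-p)^{16}}\Big)<0.290 .$$
The true cost therefore lies between $0.143$ and $0.145$ tests per item.

## 7 Discussion

We have reduced partial recovery to recovery without false negatives on the most likely items. When false positives are rare, we have reduced it further to exact recovery. Sections 3 and 4 never enlarge a test, so (1) also holds under a cap on the size of the pools.

Proposition 4.3 also works as a design rule. Any finite strategy that identifies some defectives with certainty gives an upper bound on $r(p)$, with no need to finish the searches that it leaves open.

The results do not evaluate $R_0$ itself. The sequence $\epsilon_m$ is not explicit, and the constant 800 has not been optimised. The reductions use exact posteriors, and we make no claim about their running time. Lemma 4.1 fails if tests can give false negative results.

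For Hamming distortion, Corollary 1.5 leaves an error of $o(\mu)$. Is that error exactly zero once the probabilities are small enough, so that it never pays to declare an uncertain item?

## References

[1] Untitled working notes with sections "Stochastic Dominance" and "Huffman Tree Searching", containing a form of the bounded ratio analysis in [2].

[2] T. Kealy, O. Johnson and R. Piechocki, "The capacity of non-identical adaptive group testing," *Proc. 52nd Allerton Conference*, 2014, pp. 101–108. arXiv:1409.8653.

[3] T. Li, C. L. Chan, W. Huang, T. Kaced and S. Jaggi, "Group testing with prior statistics," 2014. arXiv:1401.3667.

[4] M. Aldridge, "Rates of adaptive group testing in the linear regime," 2019. arXiv:1901.09687.

[5] P. Ungar, "The cutoff point for group testing," *Comm. Pure Appl. Math.*, vol. 13, pp. 49–54, 1960.

[6] M. R. Garey and F. K. Hwang, "Isolating a single defective using group testing," *J. Amer. Statist. Assoc.*, vol. 69, 1974.

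[7] J. Scarlett and V. Cevher, "How little does non-exact recovery help in group testing?" *Proc. IEEE ICASSP*, 2017.

[8] L. V. Truong, M. Aldridge and J. Scarlett, "On the all-or-nothing behavior of Bernoulli group testing," 2020. arXiv:2001.10137.

[9] D. McMorrow and J. Scarlett, "Optimal non-adaptive group testing with one-sided error guarantees," 2025. arXiv:2506.10374.

[10] G. Koliander and G. Pichler, "Modelling the utility of group testing for public health surveillance," 2021. arXiv:2109.05378.

[11] M. Aldridge, "Pooled testing to isolate infected individuals," 2021. arXiv:2107.09633.

[12] M. Aldridge, "Individual testing is optimal for nonadaptive group testing in the linear regime," *IEEE Trans. Inform. Theory*, vol. 65, pp. 2058–2061, 2019.

[13] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, pp. 13–20, 1960.

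[14] E. Lock, N. Lopez, F. Marmolejo-Cossío, J. R. Tello Ayala and D. C. Parkes, "Dynamic welfare-maximizing pooled testing," 2026. arXiv:2601.22419.

[15] M. Sobel and P. A. Groll, "Group testing to eliminate efficiently all defectives in a binomial sample," *Bell Syst. Tech. J.*, vol. 38, pp. 1179–1252, 1959.

[16] Y. C. Yao and F. K. Hwang, "A fundamental monotonicity in group testing," *SIAM J. Discrete Math.*, vol. 1, 1988.

[17] Y. C. Yao, "An improvement over the information lower bound in binomial group testing," *Probab. Engrg. Inform. Sci.*, vol. 2, 1988.
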